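\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tZ}{\tilde Z}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\colsp}{colsp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\TV}{TV}

\title{PLEACE: Exact polynomial concept erasure without labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Concept erasure edits an embedding so that a chosen attribute can no longer be
predicted from it. LEACE and its free-form extension find the smallest edit that
defeats linear classifiers, while the known optimal method for quadratic
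classifiers needs the true label of every point it edits. We determine the least
mean squared edit needed to defeat polynomial classifiers of any degree, over all
erasers that use no labels at inference time. The answer is the value of one
finite-dimensional convex program, and it is the same for every degree from two
upward. When the concept is sufficiently predictable, the program yields a formula
for the unique optimal quadratic eraser, which we call Polynomial LEACE (PLEACE).
We also obtain exact quadratic erasure from class means and covariances alone, in
closed form for two classes. Finally, we prove a sharp form of a conjecture of
Belrose et al.: nondestructive erasure against arbitrary classifiers can require
exponentially many samples.
\end{abstract}

\section{Introduction}

Fair prediction and causal studies of neural networks both call for a way to take
one attribute $Z$ out of an embedding $X$ while leaving the rest in place.
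\textbf{Concept erasure} turns this into an optimization problem: move $X$ as
little as possible, subject to no predictor in a given family doing better than a
constant. Belrose et al.~\cite{leace} solved the problem for linear predictors and
affine edits. Their eraser, LEACE, is exact and least-squares optimal. It is also
\textbf{label-free}: once fitted, it acts on $X$ without seeing $Z$.

Two later results go further. Free-form LEACE~\cite{ffleace} is optimal among all
functions of $X$, but it still stops only linear predictors. QLEACE~\cite{qleace}
stops quadratic predictors, but it reads the label of each point, and its authors
observe that it can write label information into higher moments. Their label-free
variant is only approximate, as are the covariance-matching versions of fair
PCA~\cite{olfat,fairpca}. To our knowledge, the label-free least-squares problem
was open for every polynomial degree above one.

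In this work, we determine its optimal value for every degree, every dimension and
any number of classes, assuming only a finite second moment (\S\ref{sec:theory}).
We optimize over all label-free erasers, including nonlinear and randomized ones.
The solution leads to \textbf{Polynomial LEACE (PLEACE)}, which contains free-form
LEACE and QLEACE as special cases.

Like free-form LEACE, PLEACE uses the posterior probabilities of the classes. We
therefore also solve the quadratic problem using only class means and covariances
(\S\ref{sec:moments}). Here a fixed affine map may be forced to discard the whole
embedding. A \emph{random} affine map can do far better, and the best one is given
by a semidefinite program.

Belrose et al.\ conjectured that a general nonlinear adversary cannot tractably be
stopped by a nondestructive edit without detailed knowledge of how the data are
generated. We prove this as an unconditional bound on sample complexity
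(\S\ref{sec:general}).

\section{Preliminaries}

Let $X$ be a random vector in $\R^d$ with finite second moment, and let
$Z\in\{0,1\}^k$ be a one-hot label, which we identify with its index when
convenient. Put $p_j=\Prob(Z=j)>0$ and $\tZ=Z-p$. The \textbf{posterior} is
$\pi(x)=\E[Z\mid X=x]$, taken with values in the probability simplex, and
$s(x)=\pi(x)-p$ is its centered version. We write $\|y\|_A^2=y^TAy$, and $A^+$ for
the Moore--Penrose pseudoinverse. Fix a positive definite $M\in\R^{d\times d}$.

\begin{definition}[Eraser]
An \textbf{eraser} is a square-integrable random vector $Y=r(X,U)$ in $\R^d$, where
$r$ is measurable and the seed $U$ is independent of $(X,Z)$. Its
\textbf{distortion} is $D(Y)=\E\|Y-X\|_M^2$.
\end{definition}

All our erasers are thus label-free, and none can increase the mutual information
with $Z$. Since $\E[Z\mid X,U]=\pi(X)$, every integrable $f(X,Y)$ satisfies
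\begin{equation}\label{eq:post}
\E[\tZ_j\,f(X,Y)]=\E[s_j(X)\,f(X,Y)].
\end{equation}
A \textbf{mixture} of two erasers chooses between them with an independent coin.

\begin{definition}[Polynomial Guardedness]
Let $N\in\{1,2,\dots,\infty\}$. We say that $Y$ \textbf{$N$-guards} $Z$ if every
monomial $Y^\alpha$ of degree $|\alpha|\le N$ is integrable and satisfies
$\E[\tZ\,Y^\alpha]=0$. The \textbf{cost of degree-$N$ erasure} is
\[
C_N=\inf\{D(Y): Y\text{ is an eraser that $N$-guards }Z\}.
\]
\end{definition}

By \cite[\S3]{leace}, an integrable random vector is uncorrelated with $Z$ if and
only if no affine predictor based on it beats the best constant under any
nonnegative loss that is convex in the prediction. Applied to vectors of monomials,
as in~\cite{qleace}, this shows that $N$-guardedness is the same guarantee for
polynomial predictors of degree at most $N$. In particular, $Y$ $2$-guards $Z$
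exactly when its class means agree and its class covariances agree.

\begin{definition}[Admissible Pair]
Let $A=(A_1,\dots,A_k)$ be symmetric $d\times d$ matrices and $b=(b_1,\dots,b_k)$
vectors in $\R^d$, normalized so that
\begin{equation}\label{eq:norm}
\sum_j p_jA_j=M,\qquad \sum_j p_jb_j=0.
\end{equation}
Put $A(x)=\sum_j\pi_j(x)A_j$ and $h(x)=Mx+\sum_j\pi_j(x)b_j$. The pair $(A,b)$ is
\textbf{admissible} if $A(X)\succeq0$ and $h(X)\in\colsp A(X)$ almost surely. In
that case we define
\[
J(A,b)=\E\big[h(X)^TA(X)^+h(X)\big]\in[0,\infty].
\]
\end{definition}

For any normalized pair, write $q_x(y)=y^TA(x)y-2h(x)^Ty$. Admissibility says
exactly that $q_X$ is almost surely bounded below, and then $J=-\E\inf_yq_X(y)$.
Since $q_x(y)$ is affine in $(A,b)$, minimizing $J$ is a convex program in
$(k-1)d(d+3)/2$ real variables.

\section{Theoretical Results}\label{sec:theory}

Our main result is that this one program governs every degree above one.

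\begin{theorem}[Polynomial LEACE]\label{thm:main}
The function $J$ attains its minimum over admissible pairs. Let $(A,b)$ be any
minimizer, and define
\begin{equation}\label{eq:pleace}
r^*(x)=\Big(\sum_j\pi_j(x)A_j\Big)^{+}\Big(Mx+\sum_j\pi_j(x)b_j\Big).
\end{equation}
\begin{enumerate}
\item The costs of erasure are
\[
C_2=C_3=\dots=C_\infty=\E\|X\|_M^2-J(A,b).
\]
\item Every eraser $Y$ that $2$-guards $Z$ satisfies
$D(Y)=C_2+\E\|Y-r^*(X)\|^2_{A(X)}$.
\item If every $A_j$ is positive definite, then $r^*(X)$ $2$-guards $Z$. Up to null
sets, it is the only $2$-guarding eraser with distortion $C_2$.
\item For every $\kappa>0$ there is $\beta_0=\beta_0(\kappa,k,d,M)>0$ with the
following property. If $\E\|X\|^4\le\kappa$, if $p_j\ge1/\kappa$ and
$\Cov(X\mid Z=j)\succeq I/\kappa$ for all $j$, and if
$\E\|Z-\pi(X)\|^2\le\beta_0$, then every $A_j$ is positive definite.
\end{enumerate}
\end{theorem}

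We prove the formula for $C_2$ and part 2 in \S\ref{sec:weak} and
\S\ref{sec:strong}, part 3 in \S\ref{sec:attain}, and the equality $C_2=C_\infty$
in \S\ref{sec:high}. Part 4 is proved in Appendix~\ref{app:predictable}. Some
hypothesis is needed in part 3, because the infimum $C_2$ is not always attained
(Appendix~\ref{app:examples}).

\subsection{Every Admissible Pair Gives a Lower Bound}\label{sec:weak}

For any eraser $Y$ and any pair satisfying \eqref{eq:norm}, equation
\eqref{eq:post} gives
\begin{equation}\label{eq:lagrange}
\E\|X\|_M^2+\E\,q_X(Y)=D(Y)+\sum_j\E\big[\tZ_j\,(Y^TA_jY-2b_j^TY)\big].
\end{equation}

\begin{lemma}\label{lem:weak}
Suppose $(A,b)$ is admissible, $J(A,b)<\infty$, and $Y$ $2$-guards $Z$. Then
\[
D(Y)=\E\|X\|_M^2-J(A,b)+\E\big\|Y-A(X)^+h(X)\big\|^2_{A(X)}.
\]
Consequently, $C_2\ge\E\|X\|_M^2-J(A,b)$ for every admissible pair.
\end{lemma}

\begin{proof}
The sum in \eqref{eq:lagrange} vanishes. Since $h(X)\in\colsp A(X)$, completing the
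square gives $q_X(y)=\|y-A(X)^+h(X)\|_{A(X)}^2-h(X)^TA(X)^+h(X)$.
\end{proof}

\subsection{The Best Lower Bound Is Tight}\label{sec:strong}

Let $V=\colsp\Cov(\pi(X))\subseteq\R^k$ and $g(x)=\Cov(\pi(X))^+s(x)$. The function
$g$ is bounded, $s(X)\in V$ almost surely, and
\begin{equation}\label{eq:dualbasis}
\E[s(X)]=0,\qquad
\E[s(X)g(X)^T]\text{ is the orthogonal projection onto }V.
\end{equation}
Define the \textbf{leak} of an eraser by
$\ell(Y)=\big(\E[\tZ_jY],\,\E[\tZ_jYY^T]\big)_{j\le k}$. Let $\mathcal L$ be the
space of families $(u_j,G_j)_{j\le k}$ of vectors and symmetric matrices in which
each scalar entry, viewed as a vector indexed by $j$, lies in $V$. By
\eqref{eq:post}, every leak belongs to $\mathcal L$. The converse drives the proof.

\begin{lemma}\label{lem:dense}
Every element of $\mathcal L$ is the leak of an eraser. Moreover, let $\mathcal E$
be a family of erasers that is closed under mixtures, and suppose every eraser is
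an $L^2$ limit of members of $\mathcal E$. Then
\[
v_{\mathcal E}(\ell)=\inf\{D(Y):Y\in\mathcal E,\ \ell(Y)=\ell\}
\]
is finite and convex on $\mathcal L$, and $v_{\mathcal E}(0)=C_2$.
\end{lemma}

\begin{proof}
Given $(u_j,G_j)_j\in\mathcal L$, put $f(x)=\sum_jg_j(x)u_j$. Conditionally on
$X=x$, draw $Y$ from the Gaussian with mean $f(x)$ and covariance
\[
cI+\sum_jg_j(x)G_j-f(x)f(x)^T.
\]
Because $g$ is bounded, this matrix is positive definite for all $x$ once $c$ is
large. By \eqref{eq:post} and \eqref{eq:dualbasis}, $\ell(Y)=(u_j,G_j)_j$.

Both $\ell$ and $D$ are affine under mixtures and continuous in $L^2$. The leaks of
members of $\mathcal E$ therefore form a dense convex subset of the
finite-dimensional space $\mathcal L$, and such a subset is the whole space. So
$v_{\mathcal E}$ is finite and convex, hence continuous. If $Y$ $2$-guards $Z$ and
$Y_n\to Y$ with $Y_n\in\mathcal E$, then
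\[
v_{\mathcal E}(0)=\lim_n v_{\mathcal E}(\ell(Y_n))\le\lim_nD(Y_n)=D(Y).
\]
Thus $v_{\mathcal E}(0)\le C_2$. The reverse inequality holds by definition.
\end{proof}

\begin{lemma}\label{lem:strong}
Some admissible pair satisfies $J(A,b)\le\E\|X\|_M^2-C_2$.
\end{lemma}

\begin{proof}
Take $\mathcal E$ to be the family of all erasers. The finite convex function
$v_{\mathcal E}$ has a subgradient at $0$. Hence there are symmetric matrices
$\Lambda_j$ and vectors $\lambda_j$ such that every eraser satisfies
\[
D(Y)+\sum_j\E\big[\tZ_j(Y^T\Lambda_jY-2\lambda_j^TY)\big]\ge C_2.
\]
Set $A_j=M+\Lambda_j-\sum_ip_i\Lambda_i$ and $b_j=\lambda_j-\sum_ip_i\lambda_i$.
These satisfy \eqref{eq:norm}. Since $\sum_j\tZ_j=0$, substituting them for
$\Lambda_j,\lambda_j$ leaves the display unchanged. By \eqref{eq:lagrange},
\[
\E\,q_X(Y)\ge C_2-\E\|X\|_M^2\quad\text{for every eraser }Y.
\]
Let $y_1=0,y_2,\dots$ be dense in $\R^d$, and let $Y_n$ be the first minimizer of
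$q_X$ among $y_1,\dots,y_n$. Then $q_X(Y_n)$ is nonpositive and decreases to
$\inf_yq_X(y)$. Monotone convergence gives
$\E\inf_yq_X(y)\ge C_2-\E\|X\|_M^2$. In particular the infimum is almost surely
finite, so the pair is admissible, and the left side equals $-J(A,b)$.
\end{proof}

Lemmas~\ref{lem:weak} and~\ref{lem:strong} show that $J$ attains its minimum and
that $C_2=\E\|X\|_M^2-\min J$. Part 2 is then Lemma~\ref{lem:weak} at a minimizer.

\subsection{A Positive Definite Minimizer Gives the Unique Optimal Eraser}
\label{sec:attain}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 3]
Each $A(x)$ is a convex combination of the $A_j$, so $A(x)\succeq cI$ for a fixed
$c>0$. Hence $r^*(X)$ is square integrable. Fix a class $i$, a symmetric matrix $G$
and a vector $u$. Add $t(\mathbf 1_{j=i}-p_i)G$ to each $A_j$, and
$t(\mathbf 1_{j=i}-p_i)u$ to each $b_j$. This preserves \eqref{eq:norm}, and it
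changes $A(x)$ and $h(x)$ by $ts_i(x)G$ and $ts_i(x)u$.

For small $|t|$ the new pair is admissible, and the derivative in $t$ of the
integrand of $J$ is bounded by a constant times $1+\|X\|^2$. We may therefore
differentiate under the expectation. Minimality at $t=0$ gives
\[
\E\Big[s_i(X)\big(2u^Tr^*(X)-r^*(X)^TG\,r^*(X)\big)\Big]=0.
\]
As $i,u,G$ are arbitrary, $r^*(X)$ $2$-guards $Z$. Optimality and uniqueness follow
from part 2.
\end{proof}

Intuitively, each class has its own metric $A_j$ and shift $b_j$. PLEACE averages
these under the posterior \emph{before} inverting the metric. Minimizing $J$ tunes
them so that the class moments agree exactly, although the eraser is uncertain
which class it is looking at.

\subsection{Higher Degrees Cost Nothing More}\label{sec:high}

Boas~\cite{boas} showed that every real sequence is the moment sequence of a signed
measure. We need a version in which the measure is also small.

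\begin{lemma}\label{lem:boas}
Let $(a_\alpha)_{|\alpha|\ge3}$ be real numbers and let $\delta>0$. There is a
signed measure $\sigma$ on $\R^d$, with all absolute moments finite, such that
$\int(1+\|y\|)^2\,d|\sigma|\le\delta$ and
\[
\int y^\alpha\,d\sigma=0\quad(|\alpha|\le2),\qquad
\int y^\alpha\,d\sigma=a_\alpha\quad(|\alpha|\ge3).
\]
\end{lemma}

\begin{proof}
For $|\alpha|=n$ and $t>0$, let $\Delta_{\alpha,t}$ be the finitely supported signed
measure that computes the forward difference of order $\alpha$ and step $t$ at the
origin, divided by $\alpha!\,t^n$. It integrates $y^\alpha$ to $1$, and every other
monomial of degree at most $n$ to $0$. Its total variation is at most $(2/t)^n$, and
its support lies in the ball of radius $nt$. Hence
$\int(1+\|y\|)^{n-1}d|\Delta_{\alpha,t}|\to0$ as $t\to\infty$.

For $n=3,4,\dots$ in turn, define
\[
\sigma^{(n)}=\sum_{|\alpha|=n}
\Big(a_\alpha-\sum_{3\le m<n}\int y^\alpha\,d\sigma^{(m)}\Big)\Delta_{\alpha,t_n},
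\]
with $t_n$ so large that $\int(1+\|y\|)^{n-1}d|\sigma^{(n)}|\le2^{-n}\delta$. Put
$\sigma=\sum_n\sigma^{(n)}$. The absolute moments of each fixed order are summable
in $n$, so we can integrate monomials term by term. The terms with $n>|\alpha|$
contribute nothing to $\int y^\alpha d\sigma$, and the others add up to the required
value.
\end{proof}

\begin{proof}[Proof that $C_2=C_3=\dots=C_\infty$]
Clearly $C_2\le C_N\le C_\infty$ for $N\ge2$. Bounded erasers satisfy the hypotheses
of Lemma~\ref{lem:dense}. It therefore suffices to show that $C_\infty\le D(Y)$ for
every bounded $2$-guarding eraser $Y$.

Fix $\varepsilon\in(0,1)$, and choose $\gamma>0$ with $|g_j(x)|\le\gamma$ for all
$j,x$. For each class $j$, let $\sigma_j$ be given by Lemma~\ref{lem:boas} with
\[
a_\alpha=-\frac{1-\varepsilon}{\varepsilon}\,\E[\tZ_jY^\alpha],
\qquad \delta=\frac1{k\gamma}.
\]
The measure $\sum_j\big(\gamma|\sigma_j|+g_j(x)\sigma_j\big)$ is nonnegative. Its
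mass is at most $1$ and does not depend on $x$, because each $\sigma_j$ has total
mass zero. Place the missing mass at the origin, and let $R$ have the resulting law
given $X=x$. Then $R$ has moments of all orders, and $\E\|R\|^2\le2$.

For each $\alpha$, the vector $(\int y^\alpha d\sigma_j)_j$ lies in $V$. So
\eqref{eq:post} and \eqref{eq:dualbasis} give
\[
\E[\tZ_iR^\alpha]=\sum_j\E[s_i(X)g_j(X)]\int y^\alpha\,d\sigma_j
=\int y^\alpha\,d\sigma_i
=-\frac{1-\varepsilon}{\varepsilon}\,\E[\tZ_iY^\alpha].
\]
For $|\alpha|\le2$, the last equality holds because both sides vanish. The mixture
that outputs $R$ with probability $\varepsilon$, and $Y$ otherwise, thus
$\infty$-guards $Z$. Its distortion is at most
$D(Y)+\varepsilon\,(4\|M\|_{\mathrm{op}}+2\E\|X\|_M^2)$. Let $\varepsilon\to0$.
\end{proof}

\paragraph{Implications for prior work.}
If we freeze $A_j=M$, minimizing $J$ over $b$ is a least-squares regression of $X$
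on $s(X)$, and \eqref{eq:pleace} becomes free-form LEACE~\cite{ffleace}. If instead
$Z$ is a function of $X$, then \eqref{eq:pleace} is affine on each class. For $M=I$
and nonsingular class covariances it is then QLEACE~\cite{qleace}. Free-form LEACE
computes $C_1$, so Theorem~\ref{thm:main} completes the list of the costs $C_N$.

\section{Least-Squares Quadratic Erasure from Moments}\label{sec:moments}

Much of the appeal of LEACE is that it needs only covariance statistics. We now
show that exact label-free quadratic erasure can be had on the same terms.

\subsection{Derivation of the Semidefinite Program}

Let $\phi:\R^d\to\R^m$ be a feature map with $\E[\phi(X)\phi(X)^T]=I$, whose
components span a space containing the affine functions. Write $X=B\phi(X)$, and put
\[
t_j=\E[\tZ_j\phi(X)],\qquad S_j=\E[\tZ_j\phi(X)\phi(X)^T].
\]
A \textbf{$\phi$-eraser} is $Y=P\phi(X)$, where $P$ is a square-integrable random
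$d\times m$ matrix independent of $(X,Z)$. The smallest choice of $\phi$ consists of
the constant $1$ and the whitened coordinates of $X$. We call the resulting erasers
\textbf{random affine}. For them, $B$, $t_j$ and $S_j$ depend only on the class
probabilities, means and covariances.

Below, $\vect$ stacks the rows of a matrix, and $Q_{il}$ denotes the $(i,l)$ block of
size $m\times m$ in a symmetric $dm\times dm$ matrix $Q$.

\begin{theorem}\label{thm:sdp}
The least distortion of a $2$-guarding $\phi$-eraser is attained, and it equals the
value of the semidefinite program
\begin{align*}
\min_{\bar P,\,Q}\quad
&\sum_{i,l}M_{il}\tr Q_{il}-2\tr(M\bar PB^T)+\E\|X\|_M^2\\
\text{subject to}\quad
&Q\succeq\vect(\bar P)\vect(\bar P)^T,\qquad \bar Pt_j=0,\qquad
\tr(S_jQ_{il})=0\quad\text{for all }i,j,l.
\end{align*}
If $X$ has no atoms, a deterministic $2$-guarding eraser has the same distortion.
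Along any sequence of feature maps whose spans increase to a dense subspace of
$L^2(\mathrm{law}(X))$, the values decrease to $C_2$.
\end{theorem}

\begin{proof}
Given $P$ with rows $P_i^T$, set $\bar P=\E P$ and $Q_{il}=\E[P_iP_l^T]$. By
independence,
\[
\E[Y_iY_l]=\tr Q_{il},\quad \E[YX^T]=\bar PB^T,\quad
\E[\tZ_jY]=\bar Pt_j,\quad \E[\tZ_jY_iY_l]=\tr(S_jQ_{il}).
\]
So the objective is $D(Y)$, and the equalities express $2$-guardedness. The matrix
inequality says that $\Cov(\vect P)\succeq0$, and a Schur complement makes it linear.
Conversely, given a feasible pair, write
$Q-\vect(\bar P)\vect(\bar P)^T=\sum_{a=1}^nw_aw_a^T$ with $n=dm$. Choosing $\vect P$
uniformly from the $2n$ vectors $\vect\bar P\pm\sqrt n\,w_a$ realizes the pair.

The feasible set is closed and contains $(0,0)$. On it the objective is at least
$\lambda_{\min}(M)\tr Q-c\sqrt{\tr Q}$ for a constant $c$. Its sublevel sets are thus
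compact, and the minimum is attained.

Suppose $X$ has no atoms. Lyapunov's convexity theorem~\cite{dww} implies that, for
any finite list of integrable functions $f$, there is a measurable partition
$E_1,\dots,E_{2n}$ of $\R^d$ with $\E[f(X)\mathbf 1_{X\in E_a}]=\E[f(X)]/(2n)$ for
all $a$ and $f$. Apply this to the entries of the matrices $\pi_j\phi\phi^T$, and use
the $a$th value of $P$ on $E_a$. The four expectations displayed above are unchanged.

For the last claim, let $\mathcal E$ consist of the $\phi$-erasers for all $\phi$ in
the sequence. It is closed under mixtures because the spans are nested. Finite sums
of products $f(X)\psi(U)$, with $f$ in one of the spans, are dense among the
square-integrable functions of $(X,U)$. So Lemma~\ref{lem:dense} applies.
\end{proof}

The erasure is exact for every choice of $\phi$, and richer features only lower the
distortion. It is also stable under estimation. If the constraints are imposed with
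symmetric estimates satisfying $\|\hat S_j-S_j\|_{\mathrm{op}}\le\varepsilon$, then
for every $v\in\R^d$,
\[
\big|\E[\tZ_j(v^TY)^2]\big|=\big|\E[v^TP(S_j-\hat S_j)P^Tv]\big|
\le\varepsilon\,\E(v^TY)^2.
\]

\subsection{Two Classes Admit a Closed Form}

Let $k=2$, and suppose $\Sigma=\Cov(X)$ is nonsingular. Put
$\hat X=\Sigma^{-1/2}(X-\E X)$ and $\phi(X)=(1,\hat X)$. Then
\[
S:=S_1=\begin{pmatrix}0&c^T\\ c&H\end{pmatrix},\qquad
c=\E[\tZ_1\hat X],\qquad H=\E[\tZ_1\hat X\hat X^T].
\]
Let $\lambda_+\ge0$ and $-\lambda_-\le0$ be the largest and smallest eigenvalues of
$S$, with unit eigenvectors $w_+$ and $w_-$. Choose an orthonormal basis $(u_i)$ of
$c^\perp$ that diagonalizes the quadratic form $H$ on that subspace, and put
$\delta_i=u_i^THu_i$. Define
\[
(\theta_i,w_i)=
\begin{cases}
\big(\lambda_-/(\lambda_-+\delta_i),\ w_-\big)&\text{if }\delta_i>0,\\
\big(\lambda_+/(\lambda_+-\delta_i),\ w_+\big)&\text{if }\delta_i<0,\\
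(1,\ w_+)&\text{if }\delta_i=0.
\end{cases}
\]

\begin{theorem}\label{thm:closed}
Let $\xi_i$ be independent uniform signs, independent of $(X,Z)$. The random affine
eraser
\begin{equation}\label{eq:closed}
Y=\E X+\Sigma^{1/2}\sum_iu_i
\Big(\theta_i\,u_i^T\hat X+\sqrt{\theta_i(1-\theta_i)}\;\xi_i\,w_i^T\phi(X)\Big)
\end{equation}
$2$-guards $Z$. In the Mahalanobis norm $M=\Sigma^{-1}$, its distortion is
$\mathbf 1_{c\ne0}+\sum_i(1-\theta_i)$, which is the least possible for a
$2$-guarding random affine eraser.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:closed}.
\end{proof}

If every $\delta_i$ vanishes, \eqref{eq:closed} is LEACE. Otherwise it applies LEACE
and then shrinks each direction in which the class variances still differ. It
cancels the remaining difference with noise that is larger, on average, in the class
with the smaller variance.

\subsection{Random Affine Maps Outperform Fixed Ones}

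Take $M=I$, $d\ge2$, $0<\tau<1$, and two equally likely Gaussian classes with means
$\pm e_1/2$ and covariances $\mathrm{diag}(3/4,1\pm\tau,\dots,1\pm\tau)$. Then
\[
\Sigma=I,\qquad c=e_1/4,\qquad H=\mathrm{diag}(0,\tau/2,\dots,\tau/2),\qquad
\lambda_-=1/4.
\]
A fixed affine map with linear part $P$ is $2$-guarding only if $Pc=0$ and
$PHP^T=0$. These equations force $P=0$, so the distortion is at least $d$. The eraser
\eqref{eq:closed} has distortion at most $1+2\tau d$.

For $\tau=d^{-1/3}$, this is a vanishing fraction of the total variance. LEACE alone
is far from sufficient here: the squared norm of its output has class means
$(1\pm\tau)(d-1)$ and standard deviation $O(\sqrt d)$, so it reveals $Z$ with
probability tending to one.

Fixed affine maps are also harder to find.

\begin{proposition}
With $k$ part of the input, it is NP-hard to decide from the class means and
covariances whether some nonconstant affine map is $2$-guarding.
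\end{proposition}

\begin{proof}
Let $a\in\mathbb Z^d$ be an instance of \textsc{Partition}, which asks for a sign
vector orthogonal to $a$. Take centered classes with covariances $I$, $I+aa^T$, and
$I+(e_ie_i^T-e_1e_1^T)/2$ for $2\le i\le d$. A nonzero row $v^T$ of a $2$-guarding
map satisfies $a^Tv=0$ and $|v_i|=|v_1|$ for all $i$, so it gives a solution.
Conversely, a solution $v$ gives the $2$-guarding map $x\mapsto e_1v^Tx$.
\end{proof}

\section{Erasure Against General Adversaries}\label{sec:general}

We now show that the guarantee of \S\ref{sec:moments} cannot be extended to arbitrary
classifiers by any method with a subexponential sample size. In this section $M=I$,
$X\in\{\pm1\}^d$, and there are two equally likely classes. A \textbf{learner} is any
procedure, possibly randomized and computationally unbounded, that receives $n$
independent copies of $(X,Z)$ and returns an eraser.

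Let $D$ be the distortion of the returned eraser on a fresh point. Let $\TV$ be the
total variation distance between the two class-conditional laws of its output, so
that the best classifier has accuracy $(1+\TV)/2$. There is a trivial baseline that
uses no data: output $X$ with some fixed probability, and $0$ otherwise. It satisfies
$D/d+\TV\le1$.

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $n\ge1$, and suppose $\rho=(32\ln(nd)/d)^{1/4}\le1$. For every learner
there is a distribution of $(X,Z)$ such that:
\begin{enumerate}
\item some eraser is exactly independent of $Z$ and has distortion at most $3\rho d$;
\item the learner's eraser satisfies $\E\min\{1,\ D/d+\TV\}\ge1-3\rho$, where the
expectation is over the sample and the learner's randomness.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

If $n=e^{o(d)}$, then $\rho\to0$. Someone who knows the distribution can then remove
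all information about $Z$ with distortion $o(d)$. A learner that achieves $\TV=o(1)$
must pay $(1-o(1))d$, which is the price of deleting the embedding. This proves the
conjecture in \cite[\S7]{leace}, read as a worst-case statement about erasers fitted
to data. The baseline shows that the tradeoff in part 2 is asymptotically sharp.

\section{Limitations and Future Work}

As with LEACE, polynomial guardedness concerns convex losses. It does not bound the
accuracy of a thresholded classifier. The equality $C_2=C_\infty$ is an equality of
infima, and its proof uses rare, very large outputs. It should therefore be read as a
complete answer to the least-squares problem, and also as evidence that guardedness
above degree two is useful only together with a bound on the tails. Finding the best
eraser under such a bound is a natural next step.

LEACE is optimal for all inner-product norms at once. Our optimal erasers depend on
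$M$, and Appendix~\ref{app:examples} shows that this is unavoidable. The program in
Theorem~\ref{thm:sdp} has polynomial size but is large at the width of a modern
network, whereas \eqref{eq:closed} needs only a few eigendecompositions. We have not
tested either on neural embeddings. Finally, the adversary in
Theorem~\ref{thm:lower} knows the distribution, and the theorem says nothing about
adversaries that must themselves learn from few samples.

\appendix

\section{Additional Related Work}

Exact covariance matching by class-dependent maps appears in~\cite{mimic,qleace}.
Label-free methods reduce the covariance gap by
projection~\cite{olfat,fairpca,qleace,mance}, and Kleindessner et al.~\cite{fairpca}
already note that exact matching by a projection is infeasible when the gap is
definite. Olfat and Aswani~\cite{olfat} use a semidefinite program as a relaxation of
fair PCA. The lifting in Theorem~\ref{thm:sdp}, and its interpretation as
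optimization over random vectors, are standard in quadratic programming~\cite{sdr}.
Our observation is that an eraser can draw a new matrix for each input, so that the
lifted solution needs no rounding.

Lagrange multipliers weighted by the posterior are a familiar tool for fair prediction
without access to the protected attribute; see, for example,~\cite{cht}. Divol and
Gaucher~\cite{dg} characterize the optimal scalar predictor that is fully independent
of a binary attribute, and \cite{relaxed} treats a penalized version. Nonlinear erasers
are developed in~\cite{obliviator,simai}, and \cite{limits} studies how much mutual
information a perfect eraser can retain. These works address other constraints or
objectives than those defining $C_N$.

Closest to Theorem~\ref{thm:lower} are the bounds of Gitiaux and Rangwala~\cite{gr} on
certifying a given encoder from samples, and those of Aimoldin et al.~\cite{aimoldin}
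on learning a linear edit. Our bound applies to all learned erasers and compares their
distortion with the best possible. Its proof uses a random codebook in the manner of
channel resolvability~\cite{hv}, and the Jordan decomposition device of Chzhen and
Schreuder~\cite{cs}.

\section{Predictable Concepts Give Positive Definite Minimizers}
\label{app:predictable}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 4]
Write $\beta=\E\|Z-\pi(X)\|^2$, and let $\mu_j$ and $\Sigma_j$ be the class means and
covariances. All implied constants depend only on $\kappa,k,d,M$.

\emph{The minimizer is bounded.} Let $\Gamma_{ji}=\E[\pi_i(X)\mid Z=j]$. Then
$\Gamma=I+O(\sqrt\beta)$, so $\Gamma^{-1}=O(1)$ for small $\beta$. The matrices
$\E[A(X)\mid Z=j]=\sum_i\Gamma_{ji}A_i$ are positive semidefinite, and their average
with weights $p_j$ is $M$. They are therefore $O(1)$, and so is each $A_i$.

Since $C_2\ge0$, we have $J(A,b)\le\E\|X\|_M^2=O(1)$. The pointwise inequality
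\[
\|h(X)\|^2\le\|A(X)\|_{\mathrm{op}}\;h(X)^TA(X)^+h(X)
\]
then gives $\E\|h(X)\|^2=O(1)$. From
$\E[h(X)\mid Z=j]=M\mu_j+\sum_i\Gamma_{ji}b_i$ we conclude that $b_i=O(1)$.

\emph{The minimizer is nondegenerate.} Fix $j$ and a unit vector $v$. Put
$\zeta=Z_j\,v^TM(X-\mu_j)$. Then $\E\zeta=0$, $\E\zeta^4=O(1)$, and
\[
a:=\E\zeta^2=p_j\,v^TM\Sigma_jMv\ge\lambda_{\min}(M)^2/\kappa^2.
\]
Admissibility gives $(v^Th(X))^2\le\big(v^TA(X)v\big)\big(h(X)^TA(X)^+h(X)\big)$. By
Cauchy--Schwarz,
\[
\big(\E[\zeta\,v^Th(X)]\big)^2\le\E\big[\zeta^2\,v^TA(X)v\big]\;J(A,b).
\]
On the event $Z=j$, both $A(X)-A_j$ and $h(X)-MX-b_j$ are $O(\|Z-\pi(X)\|)$. Hence
\[
\E[\zeta\,v^Th(X)]=a+O(\sqrt\beta),\qquad
\E\big[\zeta^2\,v^TA(X)v\big]=a\,v^TA_jv+O(\sqrt\beta).
\]
If $v^TA_jv\le0$, we would get $(a+O(\sqrt\beta))^2\le O(\sqrt\beta)$. This is false
for small $\beta$, because $a$ is bounded below.
\end{proof}

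\section{Derivation of the Closed Form}\label{app:closed}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
For any eraser put $\hat Y=\Sigma^{-1/2}(Y-\E X)$. Then $Y$ is $2$-guarding exactly
when $\hat Y$ is, and $D(Y)=\E\|\hat Y-\hat X\|^2$. Since $\tZ_2=-\tZ_1$, we need only
check covariances with $\tZ_1$.

\emph{Guardedness and distortion.} For the eraser \eqref{eq:closed}, $\hat Y$ lies in
$c^\perp$. We have $\E[\tZ_1u_i^T\hat Y]=\theta_iu_i^Tc=0$. For $i\ne l$,
\[
\E[\tZ_1(u_i^T\hat Y)(u_l^T\hat Y)]=\theta_i\theta_l\,u_i^THu_l=0.
\]
On the diagonal, the choice of $(\theta_i,w_i)$ gives
\[
\E[\tZ_1(u_i^T\hat Y)^2]
=\theta_i\big(\theta_i\delta_i+(1-\theta_i)\,w_i^TSw_i\big)=0.
\]
So $Y$ $2$-guards $Z$. The direction $u_i$ contributes
$(1-\theta_i)^2+\theta_i(1-\theta_i)=1-\theta_i$ to the distortion. If $c\ne0$, the
direction $c/\|c\|$ contributes $1$.

\emph{Optimality.} Let $Y$ be any $2$-guarding random affine eraser. We bound its
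distortion one direction at a time. For a unit vector $u$, write
$u^T\hat Y=\omega^T\phi(X)$, where $\omega\in\R^{d+1}$ is random and independent of
$(X,Z)$. Put $\bar u=(0,u)$ and $\bar c=(0,c)$. The contribution of $u$ is
$\E\|\omega-\bar u\|^2$, and guardedness implies
\begin{equation}\label{eq:scalar}
\E[\bar c^{\,T}\omega]=0,\qquad\E[\omega^TS\omega]=0.
\end{equation}
For $u=c/\|c\|$, the first equation shows that the contribution is at least $1$.

Now take $u=u_i$. There is nothing to prove if $\delta_i=0$, and by exchanging the
classes we may assume $\delta_i>0$. The choice of basis gives
$S\bar u=\delta_i\bar u+\gamma\bar c$ for some real $\gamma$.

If $\lambda_->0$, consider
\[
F(w)=\|w-\bar u\|^2+\frac{w^TSw-2\theta_i\gamma\,\bar c^{\,T}w}{\lambda_-}.
\]
This function is convex because $S\succeq-\lambda_-I$. Its gradient vanishes at
$w=\theta_i\bar u$, where its value is
$(1-\theta_i)^2+\theta_i^2\delta_i/\lambda_-=1-\theta_i$. By \eqref{eq:scalar},
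$\E\|\omega-\bar u\|^2=\E F(\omega)\ge1-\theta_i$.

If $\lambda_-=0$, then $S\succeq0$, and its zero corner entry forces $c=0$. Equation
\eqref{eq:scalar} gives $S\omega=0$ almost surely. As $S\bar u=\delta_i\bar u$, we get
$\omega\perp\bar u$, and the contribution is at least $1=1-\theta_i$.

Summing over the directions completes the proof.
\end{proof}

\section{Proof of the Sample Complexity Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $T=nd$, so that $\exp(-\rho^4d/8)=T^{-4}$. We use Hoeffding's inequality in the
following form. If $w$ has independent $\pm1$ coordinates and $y\in[-1,1]^d$, then each
tail of $w^Ty-\E[w^Ty]$ at distance $t$ has probability at most $\exp(-t^2/(2d))$.

\emph{The distribution.} Draw centers $v_1,\dots,v_{2T}$ independently and uniformly
from $\{\pm1\}^d$. Assign the first $T$ to class 1 and the others to class 2. To
generate a data point, choose an index $I$ uniformly, let $Z$ be its class, and let $X$
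have independent $\pm1$ coordinates with mean $\rho v_I$. We will average over the
centers and then fix a good choice.

\emph{The learned eraser.} We may assume $Y\in[-1,1]^d$, since clipping the
coordinates increases neither $D$ nor $\TV$. Call an index \emph{seen} if it generated
a training point. Condition on the training indices and data, the seen centers, and
the learner's randomness. This fixes the eraser, while the unseen centers remain
independent and uniform.

Draw a fresh $(I,X,Z,Y)$, and let $G$ be the event $X^TY\ge\rho d$. Let $F$ be the
union of the following three events:
\begin{enumerate}
\item[(a)] $I$ is seen;
\item[(b)] $I$ is unseen, $G$ holds, and $v_I^TY\le\rho^2d/2$;
\item[(c)] $v_i^TY>\rho^2d/2$ for some unseen $i\ne I$.
\end{enumerate}
Event (a) has probability at most $n/(2T)=1/(2d)$. Given $(I,X,Y)$ with $I$ unseen,
the coordinates of $v_I$ are independent with mean $\rho X$. On $G$ the conditional
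mean of $v_I^TY$ is thus at least $\rho^2d$, so (b) has probability at most $T^{-4}$.
Given $I$, an unseen center with $i\ne I$ is uniform and independent of $Y$, so (c) has
probability at most $(2T-1)T^{-4}$. Altogether,
\begin{equation}\label{eq:fail}
\Prob(F)\le\frac1{2d}+2T^{-3}.
\end{equation}

Let $\Prob_*$ denote probability over the fresh point alone, with all centers and the
training run fixed. For $j=1,2$, let $B_j$ be the set of $y$ such that
$v_i^Ty>\rho^2d/2$ for some unseen index $i$ of class $j$. Outside $F$ we have
$Y\notin B_{3-Z}$, and also $Y\in B_Z$ whenever $G$ holds. Averaging the two lower
bounds on $\TV$ supplied by the tests $B_1$ and $B_2$ gives
\[
\TV\ge\Prob_*(Y\in B_Z)-\Prob_*(Y\in B_{3-Z})\ge\Prob_*(G)-2\Prob_*(F).
\]
On the other hand, $1-\|X-Y\|^2/d=(2X^TY-\|Y\|^2)/d$ is always at most $1$, and it is
at most $2\rho$ outside $G$. So $1-D/d\le\Prob_*(G)+2\rho$, and therefore
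\begin{equation}\label{eq:tradeoff}
\min\{1,\ D/d+\TV\}\ge1-2\rho-2\Prob_*(F).
\end{equation}

\emph{Fixing the centers.} Let $\nu_1,\nu_2$ be the class-conditional laws of $X$, and
let $\tau$ be their total variation distance. Consider the test that accepts $x$ if
$v_i^Tx>\rho d/2$ for some $i\le T$. On average over the centers, it rejects class 1
with probability at most $e^{-\rho^2d/8}\le T^{-4}$, and accepts class 2 with
probability at most $T^{-3}$. Hence $\E[1-\tau]\le2T^{-3}$. With \eqref{eq:fail},
\[
\E\big[2\Prob_*(F)+8(1-\tau)\big]\le\frac1d+20T^{-3}\le\frac2d\le\rho.
\]
Here we used that $\rho\le1$ forces $d\ge32\ln2>22$, and that $\rho\ge d^{-1/4}$. We can
therefore fix centers for which $8(1-\tau)\le\rho$ and for which the mean of
$2\Prob_*(F)$ over the training run is at most $\rho$. Part 2 now follows from
\eqref{eq:tradeoff}.

\emph{An eraser independent of $Z$.} Write $\nu_1-\nu_2=\tau(\nu_+-\nu_-)$, where
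$\nu_\pm$ are probability measures with disjoint supports. Then $\nu_1\ge\tau\nu_+$ and
$\nu_2\ge\tau\nu_-$. Let $\nu_0$ be the uniform law on the cube.

A sign with mean $\pm\rho$ can be coupled to a uniform sign so that the two differ with
probability $\rho/2$. So each of $\nu_1,\nu_2$ has a coupling to $\nu_0$ with mean
squared distance at most $2\rho d$. The measures $\nu_+$ and $\nu_-$ are within total
variation $1-\tau$ of $\nu_1$ and $\nu_2$ respectively, and the cube has squared
diameter $4d$. So each of $\nu_\pm$ has a coupling to $\nu_0$ with mean squared distance
at most $2\rho d+4d(1-\tau)$.

On the support of $\nu_\pm$, draw $Y$ from the corresponding coupling given $X$.
Elsewhere set $Y=X$. The two class-conditional laws of $Y$ differ by
$\tau(\nu_0-\nu_0)=0$, so $Y$ is independent of $Z$. The law of $X$ is
$\tau(\nu_++\nu_-)/2$ plus a nonnegative measure of mass $1-\tau$. Hence
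\[
D(Y)\le2\rho d+8d(1-\tau)\le3\rho d.\qedhere
\]
\end{proof}

\section{Attainment and Dependence on the Norm}\label{app:examples}

\paragraph{A worked example.}
Let $M=1$, let $X$ be uniform on $[-1,1]$, and let $k=2$ with $\pi_1(x)=|x|$. The class
means agree, so LEACE and free-form LEACE do nothing. The admissible pair $A_1=2$,
$A_2=0$, $b=0$ gives the map $x\mapsto\mathrm{sign}(x)/2$, which is $2$-guarding by
symmetry. By Lemma~\ref{lem:weak} it is the unique optimum, and $C_2=1/12$.

\paragraph{The infimum need not be attained.}
Take instead $\pi_1(x)=|x|^{1/2}$, so that $p_1=2/3$. The admissible pair $A_1=3/2$,
$A_2=0$, $b=0$ gives $r(x)=\frac23\,\mathrm{sign}(x)|x|^{1/2}$. Here $\E[\tZ_1r(X)]=0$,
but $\E[\tZ_1r(X)^2]=4/135$.

For small $t$, the function $s_1$ is close to $-2/3$ on $\{|x|<t\}$. We can thus obtain
a $2$-guarding eraser $Y_t$ by adding independent centered noise to $r(X)$ on that set,
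with $\E(Y_t-r(X))^2$ bounded as $t\to0$. Since $A(x)\le\frac32\sqrt t$ there,
$\E\|Y_t-r(X)\|^2_{A(X)}\to0$. Lemma~\ref{lem:weak} shows that the pair minimizes $J$.
As $A(X)>0$ almost surely, an optimal eraser would have to equal $r(X)$, which is not
$2$-guarding.

\paragraph{No eraser need be optimal for all norms.}
Suppose $Z$ is a function of $X$, with class means $\mu_j$ and nonsingular class
covariances $\Sigma_j$. For $v\ne0$, put $\sigma_j(v)=(v^T\Sigma_jv)^{1/2}$ and
$\bar\sigma(v)=\sum_jp_j\sigma_j(v)$. By Cauchy--Schwarz, a scalar with mean $\mu$ and
standard deviation $\sigma$ in every class is at mean squared distance at least
\[
\sum_jp_j\big[(\mu-v^T\mu_j)^2+(\sigma-\sigma_j(v))^2\big]
\]
from $v^TX$. The unique closest such scalar therefore equals, on class $j$,
\[
v^T\E X+\frac{\bar\sigma(v)}{\sigma_j(v)}\,v^T(X-\mu_j).
\]
Multiplying it by $v/\|v\|^2$ gives a $2$-guarding eraser. If one $Y$ were optimal for
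every $M$, then letting $M\to vv^T$ would show that $v^TY$ is this scalar for every $v$.
Linearity in $v$ forces each ratio $\bar\sigma(v)/\sigma_j(v)$ to be constant. So such a
$Y$ can exist only when the $\Sigma_j$ are proportional to one another.

\end{document}
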